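\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Price dynamics in a strategic model of trade among many regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the discrete-time trade model of Iordanov, Stoyanov and Vassilev from two regions to any number, with arbitrary positive transportation costs and arbitrary queues in which the local consumer is served first. From every starting point prices converge to a steady state, meaning prices at which some Nash equilibrium exhausts all supplies and incomes. No price ever rises, except possibly in one final step. In a given economy, a market has more than a share $\varepsilon$ of its supply unsold in only $O(\log(1/\varepsilon))$ periods, uniformly in the initial prices. If queues are ordered by transportation cost, convergence is eventually geometric, with a sharp ratio that does not involve the number of regions. Without this condition it can be arbitrarily slow. Three regions with equal costs already produce uncountably many patterns of adjustment.
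\end{abstract}

\section{Introduction}

The subject of this paper is the adjustment of prices in a system of regions that trade one perishable good. Each region has a fixed supply and a consumer with a fixed income, who may buy anywhere on payment of a transportation cost. Markets serve their customers in a prescribed order, beginning with the local one, and the orders placed in each period form a Nash equilibrium. Between periods, unsold output lowers the local price and unspent income raises it.

The model is due to Iordanov, Stoyanov and Vassilev \cite{ISV}, who treat two regions with a symmetric cost. Their main result in discrete time \cite[Theorem 4.7]{ISV} lists the ways in which prices approach a steady state. It is obtained by dividing the plane of incomes into zones and solving the game in each. We know of no extension to three or more regions. There, foreign consumers compete with one another and may change suppliers infinitely often, so that the adjustment patterns cannot be enumerated.

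We prove convergence for any number of regions, any positive costs and any queues headed by the local consumer. We also determine its speed, which is not studied in \cite{ISV}. For a fixed economy, the number of periods in which more than a share $\varepsilon$ of a market's supply is unsold grows at most logarithmically in $1/\varepsilon$. If customers with lower transportation costs are served earlier, as is automatic when all costs are equal, the distance to the limit eventually contracts in every period by an explicit and sharp factor. Moving one consumer in one queue out of this order can make convergence arbitrarily slow. The continuous-time and stochastic variants in \cite{ISV} are not considered.

The one-period equilibria are stable allocations of the kind studied by Ba\"{\i}ou and Balinski \cite{BB} and Alkan and Gale \cite{AG}. For buyers with budgets facing fixed prices and priorities, existence is proved by Li and Tang \cite{LT}. Our static analysis borrows from this literature, and the contribution of the paper lies in the dynamics. Competitive equilibria with transportation costs are studied in \cite{CDK}, and the convergence of t\^atonnement in Fisher markets in \cite{CF,NGK}. Those results concern unrationed demand and do not cover the present process, whose limit depends on the initial prices.

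Section \ref{sec:model} sets out the model and section \ref{sec:exist} treats the one-period game. Section \ref{sec:dyn} describes the dynamics and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:ex} gives economies that show how far the theorem is sharp. The longer proofs are in the appendix.

\section{The model}\label{sec:model}

There are $n\ge2$ regions. In every period consumer $i$ receives income $Y_i>0$, and market $j$ offers a quantity $q_j>0$ at a price $p_j\ge0$. Neither money nor goods can be stored. A unit bought by consumer $i$ in market $j$ has the \emph{delivered price}
\[
a_{ij}=p_j+\rho_{ij},\qquad \rho_{ii}=0,\qquad \rho_{ij}>0\quad(i\ne j).
\]
The costs need not be symmetric or satisfy the triangle inequality.

Each market has a fixed \emph{queue}, a strict order of the consumers. We write $k\succ_j i$ if market $j$ serves $k$ before $i$. Consumer $j$ is always first in market $j$; this is the \emph{local dominance} of \cite{ISV}. The queues are \emph{ordered by cost} if
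\begin{equation}\label{eq:order}
k\succ_j i\quad\Longrightarrow\quad\rho_{kj}\le\rho_{ij}.
\end{equation}
This holds when $n=2$, and also when all $\rho_{ij}$ with $i\neq j$ are equal. It is assumed only where stated.

Consumer $i$ places orders $x_{ij}\ge0$ with $\sum_j a_{ij}x_{ij}\le Y_i$. The quantity available to her in market $j$ is
\[
R_{ij}(x)=\Big(q_j-\sum_{k\succ_j i}x_{kj}\Big)^+,
\]
where $y^+=\max(y,0)$, and her payoff is $\sum_j\min(x_{ij},R_{ij}(x))$. She chooses among her best replies by the selection rules of \cite{ISV}, the second of which we extend to ties between foreign markets.
\begin{itemize}
\item[SR1] She takes a best reply of least expenditure.
\item[SR2] She uses markets with equal delivered prices in the order of a fixed personal list, which starts with her home market.
\item[SR3] At a zero delivered price she orders exactly the available quantity.
\end{itemize}
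An \emph{equilibrium} is a Nash equilibrium in which these rules are observed. We denote sales and unspent income by
\[
s_j=\sum_i x_{ij},\qquad z_i=Y_i-\sum_j a_{ij}x_{ij},
\]
and call market $j$ \emph{sold out} if $s_j=q_j$.

Prices are revised as in \cite{ISV}. If $s_j<q_j$, the new price is $p_js_j/q_j$. If the income $Y_j^{res}=p_jx_{jj}+z_j$ that consumer $j$ has not spent abroad exceeds $p_jq_j$, the new price is $Y_j^{res}/q_j$. Otherwise the price is kept. By Lemma \ref{lem:basic} below, $z_j>0$ implies $x_{jj}=s_j=q_j$, so the three cases combine into
\begin{equation}\label{eq:rule}
p_{j,t+1}\,q_j=p_{j,t}\,s_{j,t}+z_{j,t}.
\end{equation}

A price vector is a \emph{steady state} if it admits a Nash equilibrium, obeying SR1 and SR3, with $s=q$ and $z=0$. Ties may be resolved in any way in this definition. Remark \ref{rem:three} shows that this freedom is needed. A steady state at which no consumer faces two equal delivered prices is a fixed point of \eqref{eq:rule}.

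\section{Existence and form of equilibrium}\label{sec:exist}

A \emph{ranking profile} $\sigma$ assigns to each consumer $i$ a strict order $<_i$ of the markets. It is compatible with the prices in the closed set
\[
K_\sigma=\{p\ge0:\ a_{ik}\le a_{ij}\text{ whenever }k<_ij\}.
\]
Let $\sigma(p)$ be the profile obtained by sorting the delivered prices and resolving ties by SR2. Then $p\in K_{\sigma(p)}$.

Fix $\sigma$ and $p\in K_\sigma$, and let the quantities $r_{ij}\in[0,q_j]$ be available. Consumer $i$ maximizes her consumption by going through the markets in the order $<_i$ and buying all she can. On reaching market $j$ she has money $m_{ij}$ and demand $d_{ij}$, where
\begin{equation}\label{eq:demand}
m_{ij}(p,r)=\Big(Y_i-\sum_{k<_ij}a_{ik}r_{ik}\Big)^+,\qquad
d_{ij}(p,r)=\min\Big(q_j,\frac{m_{ij}(p,r)}{a_{ij}}\Big).
\end{equation}
We put $d_{ij}=q_j$ if $a_{ij}=0$. In that case $j=i$ is her first market and $m_{ij}=Y_i>0$, so $d$ is continuous for $p\in K_\sigma$. Both $m$ and $d$ are nonincreasing in $(p,r)$. (Inequalities and minima of arrays are taken componentwise.) The quantity $d_{ij}$ is a version of B\'enassy's effective demand \cite{Ben}.

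We call $\min(r_i,d_i(p,r))$ the \emph{greedy order} of consumer $i$. We call $x$ a \emph{$\sigma$-equilibrium} at $p$ if
\begin{equation}\label{eq:equil}
x=\min(r,d(p,r)),\qquad r=R(x).
\end{equation}
Every $\sigma$-equilibrium is a Nash equilibrium obeying SR1 and SR3. The equilibria of section \ref{sec:model} are exactly the $\sigma(p)$-equilibria.

\begin{lemma}\label{lem:basic}
The $\sigma$-equilibria at $p$ are the arrays $x=\min(r,d(p,r))$ for which $r$ is a fixed point of $\Phi_p(r)=R(d(p,r))$. For these, $r=R(x)$ and
\begin{equation}\label{eq:partial}
\sum_{k\succeq_j i}x_{kj}=\min\Big(q_j,\sum_{k\succeq_j i}d_{kj}\Big),\qquad
z_i=\Big(Y_i-\sum_ja_{ij}r_{ij}\Big)^+.
\end{equation}
If $x_{ij}=r_{ij}$ for some $i$, then market $j$ is sold out. If $z_i>0$, then $x_i=r_i$; in particular $x_{ii}=q_i$ and every market is sold out.
\end{lemma}

\begin{proof}
Let $x=\min(r,d)$. The equation $r=R(x)$ says that the entries of $r$ along queue $j$ start at $q_j$, and that the entry following $r_{ij}$ is $(r_{ij}-x_{ij})^+$. The equation $r=R(d)$ says the same with $(r_{ij}-d_{ij})^+$. Both numbers equal $r_{ij}-x_{ij}$. So the equations are equivalent, and induction along the queue gives the first formula in \eqref{eq:partial}.

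The greedy order buys all of $r_i$ if this is affordable, and spends $Y_i$ otherwise. This gives the second formula, and $x_i=r_i$ when $z_i>0$. Finally, if $x_{ij}=r_{ij}$, nothing remains in market $j$ after $i$ is served.
\end{proof}

The next proposition shows that \eqref{eq:rule} determines a unique path. Its proof combines the monotone fixed point method of Fleiner \cite{Fle} with the counting argument known from size monotone preferences \cite{AG}.

\begin{proposition}\label{prop:exist}
For $p\in K_\sigma$ the map $\Phi_p$ has a greatest fixed point $\bar r(p)$, which is nondecreasing in $p\in K_\sigma$. All $\sigma$-equilibria at $p$ have the same $s$ and the same $z$.
\end{proposition}

\begin{proof}
The map $\Phi_p(r)$ is continuous and nondecreasing in $(p,r)$. Its iterates starting from $r_{ij}=q_j$ therefore decrease to a fixed point $\bar r(p)$. Each iterate dominates every fixed point and is nondecreasing in $p$, so the same holds for $\bar r(p)$.

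Let $r\le\bar r$ be another fixed point, and mark the quantities belonging to $\bar r$ with a bar. Then $d\ge\bar d$, so $s\ge\bar s$ by \eqref{eq:partial}. On the other hand $\sum_jx_{ij}\le\sum_j\bar x_{ij}$ for each $i$, because the greedy order maximizes consumption and $r_i\le\bar r_i$. Total sales equal total consumption, so all these inequalities are equalities.

By \eqref{eq:partial}, $z_i\ge\bar z_i\geq0$. If $z_i>0$, then $x_i=r_i$. Were $\bar r_i\ne r_i$, consumer $i$ could afford strictly more than $\sum_jr_{ij}$ out of $\bar r_i$, contrary to the equality just proved. Thus $\bar r_i=r_i$ and $\bar z_i=z_i$.
\end{proof}

Put $\bar\rho_j=\max_i\rho_{ij}$. The total outlay on transportation is
\begin{equation}\label{eq:T}
T=\sum_{i,j}\rho_{ij}x_{ij}=\sum_iY_i-\sum_jp_js_j-\sum_iz_i,
\end{equation}
so it too is the same in all $\sigma$-equilibria at $p$. Our estimates of speed rest on the following comparison.

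\begin{lemma}\label{lem:compare}
Let $p'\le p$ both lie in $K_\sigma$, and let $s',T'$ and $s,T$ belong to $\sigma$-equilibria at these prices.
\begin{itemize}
\item[i)] If $s'_j<q_j$, then $(p'_j+\bar\rho_j)\,s'_j\ge(p_j+\bar\rho_j)\,s_j$.
\item[ii)] If the queues are ordered by cost, then $T'-T\le\sum_j\bar\rho_j(q_j-s_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may use the equilibria given by $\bar r(p')\le\bar r(p)$. For these, $m'\ge m$ and $d'\ge d$.

i) By \eqref{eq:partial}, $\sum_id_{ij}\le\sum_id'_{ij}=s'_j<q_j$. The cap $q_j$ in \eqref{eq:demand} is therefore inactive, and
\[
(p'_j+\bar\rho_j)s'_j=\sum_im'_{ij}\frac{p'_j+\bar\rho_j}{p'_j+\rho_{ij}}
\ge\sum_im_{ij}\frac{p_j+\bar\rho_j}{p_j+\rho_{ij}}=(p_j+\bar\rho_j)s_j .
\]

ii) The weights $\bar\rho_j-\rho_{ij}$ are nonnegative and nonincreasing along queue $j$. Summation by parts expresses $\sum_i(\bar\rho_j-\rho_{ij})x_{ij}$ as a nonnegative combination of the partial sums in \eqref{eq:partial}. Each partial sum is at least as large for $x'$ as for $x$. Hence
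\[
\sum_i\rho_{ij}(x'_{ij}-x_{ij})\le\bar\rho_j(s'_j-s_j)\le\bar\rho_j(q_j-s_j),
\]
and it remains to sum over $j$.
\end{proof}

\section{Price dynamics in the discrete-time case}\label{sec:dyn}

Fix initial prices $p_0\ge0$. Let $u_{j,t}=1-s_{j,t}/q_j$ be the share of the supply of market $j$ left unsold in period $t$. Let $\tau$ be the first period in which all markets are sold out, with $\tau=\infty$ if there is none.

Suppose first that $t<\tau$. Then $z_t=0$ by Lemma \ref{lem:basic}, and
\begin{equation}\label{eq:cut}
p_{j,t+1}=(1-u_{j,t})\,p_{j,t}\le p_{j,t}.
\end{equation}
We say that price $j$ is \emph{cut} in period $t$ if $u_{j,t}>0$.

Now let $x$ be an equilibrium in period $\tau<\infty$, and put $r=R(x)$ and $Z=\{i:z_i>0\}$. The price in market $i\in Z$ rises by $z_i/q_i$, and the other prices are kept. Since $x_{ii}=q_i$ for $i\in Z$, these markets have nothing available for foreigners. A consumer outside $Z$ thus finds the same prices, and the same relative ranking, in all markets where something is available to her. Her greedy order does not change. For $i\in Z$, the cost of the whole available bundle $r_i=x_i$ rises from $Y_i-z_i$ to $Y_i$, so her greedy order does not change either. Therefore $x$ is an equilibrium at the new prices, now with $s=q$ and $z=0$. In view of Proposition \ref{prop:exist}, we have shown the following.

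\begin{proposition}\label{prop:mono}
We have $p_{t+1}\le p_t$ for $t<\tau$. If $\tau<\infty$, then $p_{\tau+1}\ge p_\tau$, the vector $p_{\tau+1}$ is a steady state, and in all periods $t>\tau$ we have $p_t=p_{\tau+1}$ and $s_t=q$.
\end{proposition}

In particular $p^*=\lim p_t$ exists. Sales are discontinuous in prices, so it is a separate question whether markets clear in the limit. Define
\[
\pi_j=\min\Big(\frac{Y_j}{q_j},\ \min_{k\ne j}\rho_{jk}\Big)>0,\qquad
\theta_j=\frac{\bar\rho_j}{\pi_j+\bar\rho_j}<1,\qquad
W_j=1+\log\max\Big(1,\frac{p_{j,0}}{\pi_j}\Big).
\]

\begin{proposition}\label{prop:limit}
Price $j$ is cut only when it exceeds $\pi_j$, and $\sum_{t\ge0}u_{j,t}\le W_j$. The limit $p^*$ is a steady state. If $p_{j,0}>0$ and $p_j^*=0$, then market $j$ sells nothing in some period.
\end{proposition}

Over the entire future, then, region $j$ loses at most $W_j$ periods' worth of output, whatever the number and wealth of its partners. The zero prices found in \cite{ISV} always arise from an abrupt loss of all customers, never from a gradual decline.

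\begin{proposition}\label{prop:scalar}
Let $t<\tau$, suppose every market has positive sales in period $t$, and let $e_{ij}=a_{ij}x_{ij}$ be the expenditures in an equilibrium of that period. For as long as the ranking profile stays equal to $\sigma(p_t)$, each positive price is revised by its own map
\[
g_j(y)=\frac1{q_j}\sum_ie_{ij}\frac{y}{y+\rho_{ij}}.
\]
\end{proposition}

For two regions these maps give the infinite adjustment processes of \cite{ISV}. In general the profile may change infinitely often. The next two results allow for this, by comparing each period with later periods that have the same profile. For $0<\varepsilon<1$ let
\[
N_j(\varepsilon)=\#\{t:\ u_{j,t}>\varepsilon\}.
\]

\begin{proposition}\label{prop:count}
For all initial prices,
\begin{equation}\label{eq:count}
N_j(\varepsilon)\le\min\left(\frac{W_j}{\varepsilon},\ n^{3n}\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\theta_j)}\right\rceil\right).
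\end{equation}
In all but finitely many of the periods in which price $j$ is cut,
\begin{equation}\label{eq:contract}
p_{j,t+1}-p_j^*\le\frac{\bar\rho_j}{p_{j,t}+\bar\rho_j}\,(p_{j,t}-p_j^*).
\end{equation}
\end{proposition}

Each late cut therefore removes a fixed fraction of the remaining distance. This does not say how long a market must wait for its next cut, and here the queues matter.

\begin{proposition}\label{prop:geom}
Suppose that the queues are ordered by cost and that $\tau=\infty$. Let $J$ be the set of markets whose price is cut infinitely often, and let $D_t=\sum_jq_j(p_{j,t}-p_j^*)$. Then, for all sufficiently large $t$,
\begin{equation}\label{eq:geom}
D_{t+1}\le\theta^*D_t,\qquad
\theta^*=\max_{j\in J}\frac{\bar\rho_j}{p_j^*+\bar\rho_j}\le\max_j\theta_j<1 .
\end{equation}
\end{proposition}

The ratio $\theta^*$ is the largest share of transportation in a limiting delivered price, among the markets that keep adjusting. The period from which \eqref{eq:geom} holds may depend on the economy and on $p_0$.

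We collect Propositions \ref{prop:mono}, \ref{prop:limit}, \ref{prop:count} and \ref{prop:geom} in one statement.

\begin{theorem}\label{thm:main}
Consider any number of regions, any positive incomes, supplies and transportation costs, any queues with local dominance, and any initial prices $p_0\ge0$.

I) The price path is uniquely determined and converges to a steady state $p^*$.

II) Either no price ever rises, or finitely many downward steps (possibly none) are followed by a single upward step, which reaches $p^*$.

III) An initially positive price has limit zero only if it drops to zero after a period without sales. The total quantity ever left unsold in market $j$ is at most $W_jq_j$.

IV) The number of periods in which market $j$ has more than a share $\varepsilon$ unsold satisfies \eqref{eq:count}. In particular it is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $p_0$. All but finitely many cuts satisfy \eqref{eq:contract}.

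V) If the queues are ordered by cost, in particular if all transportation costs are equal, then either $p^*$ is reached in finite time or the geometric estimate \eqref{eq:geom} holds for all sufficiently large $t$.
\end{theorem}

\section{Price dynamics in particular economies}\label{sec:ex}

\begin{remark}\label{rem:three}
Take three regions with all costs equal to $1$, and let
\[
q=(1,2,1),\qquad Y=(2,1,1+M),\qquad p_0=(y,1,1),
\]
where $2<M\le3$ and $y>2$. Let consumer 1 precede consumer 3 in market 2. While $p_1>2$, consumers 2 and 3 each buy one unit at home, consumer 1 spends her income on the other unit in market 2, and consumer 3 spends $M$ in market 1. Only $p_1$ changes, to $Mp_1/(p_1+1)$.

For $M=3$ this gives
\[
u_{1,t}=p_{1,t+1}-2=\frac{p_{1,t}-2}{p_{1,t}+1}.
\]
So \eqref{eq:contract} holds with equality, $D_{t+1}/D_t\to\theta^*=1/3$, and $N_1(\varepsilon)$ has exact order $\log(1/\varepsilon)$.

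At prices $(p_1,1,1)$ with $1<p_1\le2$, consumer 1 buys her whole home supply and spends $2-p_1$ in market 2. Consumer 3 pays $p_1$ for the rest of market 2 and has $M-p_1>0$ left, so $p_3$ rises. For $M<3$ such prices are reached in finite time. Thus downward steps can be followed by an upward one, a pattern absent from the two-region list. For $M=3$ the same computation shows that the limit $(2,1,1)$ is a steady state but not a fixed point of \eqref{eq:rule}: consumer 1 is indifferent between markets 1 and 2 there, and SR2 sends her home.
\end{remark}

On each infinite path in \cite{ISV}, only one price keeps moving. With a third region, two prices can take turns in any order whatever.

\begin{proposition}\label{prop:any}
Take three regions with all costs equal to $1$, $q=(1,1,1)$ and $Y=(1,1,4)$. For every sequence $\omega_0,\omega_1,\ldots$ in $\{1,2\}$ there are initial prices such that, in each period $t$, price $\omega_t$ is cut and the other two are kept.
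\end{proposition}

The sequence $\omega$ behaves like the digits of the initial condition in an expansion to a real base, in the spirit of \cite{Ren}. If a further market is made to wait for a rare digit, we find that the hypothesis in part V) cannot be dropped.

\begin{proposition}\label{prop:slow}
There is an economy with nine regions, whose queues are ordered by cost except for the position of one consumer in one market, with the following property. For every positive sequence $\varepsilon_t\to0$ there are initial prices such that $\max_j|p_{j,t}-p_j^*|\ge\varepsilon_t$ for all sufficiently large $t$.
\end{proposition}

The last example concerns the role of $n$ in \eqref{eq:count}. It also uses one queue that is not ordered by cost.

\begin{proposition}\label{prop:counter}
For every $k\ge1$ there is an economy with $n=6k+4$ regions, together with initial prices and a market $j$, such that $p_{j,0}=2$, $\pi_j=1$, $\bar\rho_j=20$ and
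\[
N_j(\varepsilon)\ge2^k=\frac1{20\,\varepsilon}\qquad\text{for }\varepsilon=\frac{2^{-k}}{20}.
\]
\end{proposition}

Thus, over all economies, the first bound in \eqref{eq:count} is optimal up to an absolute constant. The factor $n^{3n}$ in the second cannot be replaced by a subexponential function of $n$. We do not know its optimal order, or whether a polynomial factor suffices when the queues are ordered by cost.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{prop:limit}}

If $p_j\le\pi_j$, consumer $j$ ranks her home market first and can afford all of it, so the market is sold out. Hence $u_{j,t}>0$ implies $p_{j,t}>\pi_j$. It also implies $t<\tau$, and \eqref{eq:cut} gives
\[
\pi_j<p_{j,t}\le p_{j,0}\exp\Big(-\sum_{t'<t}u_{j,t'}\Big).
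\]
Since $u_{j,t}\le1$, we obtain $\sum_{t'\le t}u_{j,t'}\le W_j$ whenever $u_{j,t}>0$. This bounds the whole series.

If $\tau<\infty$, the limit is a steady state by Proposition \ref{prop:mono}. If $\tau=\infty$, choose a subsequence of periods along which $\sigma(p_t)$ is a fixed profile $\sigma$ and equilibria $x_t$ converge to some $x$. Then $p^*\in K_\sigma$, and \eqref{eq:equil} passes to the limit by continuity. So $x$ is a $\sigma$-equilibrium at $p^*$. It has $z=0$ because $z_t=0$, and $s=q$ because $u_{j,t}\to0$.

A price that is cut infinitely often has limit at least $\pi_j$. Any other price is eventually constant, and by \eqref{eq:rule} a positive price becomes zero only if $s_{j,t}=0$. \qed

\subsection{Proof of Proposition \ref{prop:scalar}}

As $z_t=0$, rule \eqref{eq:rule} reads $p_{j,t+1}=g_j(p_{j,t})$ for positive prices. Suppose that $\sigma(p_{t+1})=\sigma(p_t)$. It suffices to find an equilibrium $x'$ in period $t+1$ with the same expenditures and positive sales. The argument can then be repeated, unless all markets sell out, in which case prices stay at fixed points of the $g_j$.

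Keep the orders in the sold-out markets. In the others put $x'_{ij}=e_{ij}/(p_{j,t+1}+\rho_{ij})$. These orders grow by a factor between $1$ and $p_{j,t}/p_{j,t+1}=q_j/s_{j,t}$. So sales stay positive and all orders can be filled.

For consumer $i$, let $j$ be the last market in her ranking with $x_{ij}>0$. She took all that was available in every earlier market. Those markets were sold out by Lemma \ref{lem:basic}, so nothing in them has changed. In market $j$ she again spends the rest of her income. Hence $x'_i$ is her greedy order. \qed

\subsection{Proof of Proposition \ref{prop:count}}

The first bound in \eqref{eq:count} follows from Proposition \ref{prop:limit}. For the second, suppose that price $j$ is cut in two periods $t<t'$ with $\sigma(p_t)=\sigma(p_{t'})$. Then $p_{t'}\le p_t$, and Lemma \ref{lem:compare} i) gives
\begin{equation}\label{eq:two}
(p_{j,t'}+\bar\rho_j)(1-u_{j,t'})\ge(p_{j,t}+\bar\rho_j)(1-u_{j,t}).
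\end{equation}
The right-hand side equals $p_{j,t+1}+\bar\rho_j-\bar\rho_ju_{j,t}$. Also $\pi_j<p_{j,t'}\le p_{j,t+1}$. Replacing $p_{j,t'}$ by $p_{j,t+1}$ on the left, we find
\[
u_{j,t'}\le\frac{\bar\rho_j}{p_{j,t+1}+\bar\rho_j}\,u_{j,t}\le\theta_ju_{j,t}.
\]
At the $k$-th cut of price $j$ under a given profile, the unsold share is therefore at most $\theta_j^{k-1}$. Each profile thus contributes at most $\lceil\log(1/\varepsilon)/\log(1/\theta_j)\rceil$ periods to $N_j(\varepsilon)$.

The profile $\sigma(p)$ is determined by the signs of the $H=n^2(n-1)/2$ affine functions $a_{ij}-a_{ik}$, $j<k$. Let $f(H,n)$ be the largest number of sign patterns of $H$ affine functions on $\mathbb R^n$. A new hyperplane divides only the sign classes that it meets, each into at most three. Hence $f(H,n)\le f(H-1,n)+2f(H-1,n-1)$, and $f(H,n)\le(2H+1)^n$ by induction. As $2H+1\le n^3$, there are at most $n^{3n}$ profiles. This proves \eqref{eq:count}.

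All but finitely many cuts of price $j$ occur under a profile under which this price is cut infinitely often. For such a period $t$ we may let $t'\to\infty$ in \eqref{eq:two}. This gives $1-u_{j,t}\le(p_j^*+\bar\rho_j)/(p_{j,t}+\bar\rho_j)$. Multiplying by $p_{j,t}$ and subtracting $p_j^*$ yields \eqref{eq:contract}. \qed

\subsection{Proof of Proposition \ref{prop:geom}}

Let $t$ be so large that $\sigma(p_t)$ recurs infinitely often and only prices in $J$ are cut. For $j\in J$ we have $p_j^*\ge\pi_j$. Put $\kappa=\max_{j\in J}\bar\rho_j/p_j^*$.

By \eqref{eq:rule} and \eqref{eq:T}, in every period $\sum_jq_jp_{j,t+1}=\sum_iY_i-T_t$. If $t'>t$ has the same profile as $t$, Lemma \ref{lem:compare} ii) and \eqref{eq:cut} give
\[
D_{t+1}-D_{t'+1}=T_{t'}-T_t\le\sum_{j\in J}\bar\rho_jq_ju_{j,t}
\le\kappa\sum_{j\in J}p_{j,t}q_ju_{j,t}=\kappa\,(D_t-D_{t+1}).
\]
Letting $t'\to\infty$, we obtain $D_{t+1}\le\frac{\kappa}{1+\kappa}D_t=\theta^*D_t$. \qed

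\subsection{Proof of Proposition \ref{prop:any}}\label{app:any}

By Proposition \ref{prop:exist} it suffices, here and below, to exhibit one equilibrium in each period. Put $\varphi(y)=y-1/y$. This function is increasing for $y>0$, with $\varphi(2)=3/2$ and $\varphi(1+\sqrt2)=2$. If a market with unit supply has price $y\ge1$ and its local consumer spends $1$ there, the remainder costs $(y+1)(1-1/y)=\varphi(y)$ to customers with transportation cost $1$.

\textbf{1)} \emph{One period.} Let $\Delta=\varphi(p_1)+\varphi(p_2)-3$. Suppose that $p_3=1$ and
\begin{equation}\label{eq:zone}
2\le p_l<p_h\le1+\sqrt2,\qquad\Delta>0,\qquad\{l,h\}=\{1,2\}.
\end{equation}
Consumer 3 first buys her whole home supply and has $3$ left. For consumers 1 and 2 the home market is then the cheapest one with anything available, and they spend their incomes there. Consumer 3 pays $\varphi(p_l)\le2$ for the remainder of market $l$, and spends $3-\varphi(p_l)<\varphi(p_h)$ in market $h$. The unsold quantity there is $\Delta/(p_h+1)$. Prices are thus revised by $G_h$, where $G_j$ denotes the map that replaces $p_j$ by
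\[
p'_j=p_j-\frac{p_j\Delta}{p_j+1}
\]
and keeps the other prices.

\textbf{2)} \emph{A prescribed sequence of maps.} Let $\Omega$ be the set of positive pairs with $\varphi(p_1),\varphi(p_2)\le2$ and $0<\Delta\le1/2$. On $\Omega$ we have $\varphi(p_j)>1$, so $p_j>3/2$ and $p'_j>1$. Since $\varphi(p_j)-\varphi(p_j')=(p_j-p_j')(1+1/(p_jp_j'))$, applying $G_j$ changes $\Delta$ to
\[
\Delta'=\frac{1-1/p'_j}{p_j+1}\,\Delta\in(0,\Delta/2).
\]
Hence $G_1$ and $G_2$ map $\Omega$ continuously into itself.

For $\lambda\in[0,1/2]$, start from $\varphi(p_1)=3/2+\lambda$, $\varphi(p_2)=2-\lambda$, and apply $G_{\omega_0},G_{\omega_1},\ldots$ regardless of which price is higher. The coordinates are nonincreasing, and step $t$ has length less than $\Delta_t\le2^{-t-1}$. The iterates therefore converge uniformly in $\lambda$. Their limit is continuous in $\lambda$ and satisfies $\varphi(p_1^*)+\varphi(p_2^*)=3$. For $\lambda=0$ we have $p_1^*\le2$. For $\lambda=1/2$ we have $p_2^*\le2$, and so $p_1^*\ge2$. Some $\lambda$ thus gives the limit $(2,2)$. For this $\lambda$ all iterates lie in $[2,1+\sqrt2]^2$.

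\textbf{3)} \emph{This sequence is a price path.} Let $h=\omega_t$, let $l$ be the other index, and put $\xi_j=\varphi(p_{j,t})-3/2$. Step $t$ keeps $p_l$ and leaves $p_h\ge2$. Therefore
\[
\xi_l\le\Delta_{t+1}<\Delta_t/2=(\xi_l+\xi_h)/2 .
\]
Hence $p_{l,t}<p_{h,t}$, so \eqref{eq:zone} holds and the economy does apply $G_{\omega_t}$ in period $t$. \qed

\subsection{Proof of Proposition \ref{prop:slow}}\label{app:slow}

We first fix conventions for this proof and the next. All prices will stay in $[1,4]$, and all specified costs lie in $[1,9]$. Every unspecified cost between different regions is $20$. A consumer ranks the markets with cost $20$ last, and will run out of money before reaching them. Queues are ordered by cost unless stated otherwise. We use three components.

A \emph{shop} is a region with $Y=q=1$ whose consumer has all her foreign costs equal to $20$. She spends her income at home.

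A \emph{buyer with purse $M$} is a region with $q=1$, initial price $1$ and income $1+M$. Its consumer first buys her whole home supply and then has $M$ to spend abroad. Her home price stays at $1$ as long as she spends the purse.

A \emph{sink of size $L$} consists of three regions $\alpha,\beta,\gamma$. Region $\gamma$ is a buyer with purse $5L$, and
\[
(p_\alpha,Y_\alpha,q_\alpha)=(1,1,1+2L),\qquad(p_\beta,Y_\beta,q_\beta)=(4,4L,L),
\]
\[
\rho_{\beta\alpha}=\rho_{\gamma\beta}=1,\qquad\rho_{\gamma\alpha}=9 .
\]
Certain outside consumers, the \emph{users} of the sink, have cost $9$ in market $\alpha$. The queue in $\alpha$ is: $\alpha$, the users, $\gamma$, $\beta$, and then all others. The position of $\beta$ in this queue is the only departure from \eqref{eq:order}.

Suppose the users order a total $w\le L$ in market $\alpha$. Their orders are filled. Put
\[
x_{\alpha\alpha}=x_{\gamma\gamma}=1,\quad
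x_{\gamma\beta}=L-\tfrac23w,\quad x_{\gamma\alpha}=\tfrac13w,\quad
x_{\beta\alpha}=2L-\tfrac43w,\quad x_{\beta\beta}=\tfrac23w .
\]
Consumer $\beta$ takes all that is available in $\alpha$ at delivered price $2$, and spends the rest at home at price $4$. Consumer $\gamma$ takes all that is available in $\beta$ at $5$, and spends the rest in $\alpha$ at $10$. So these orders are greedy, and they exhaust the three incomes and the three supplies. The sink thus absorbs any $w\le L$ with no change in its prices.

Now take shops $1,2,6$, buyers $3,4,5$ with purses $2,1,1$, and a sink of size $1$ whose only user is consumer 4. Set
\[
\rho_{31}=\rho_{32}=\rho_{41}=\rho_{52}=1,\qquad\rho_{46}=\tfrac52,\qquad\rho_{56}=\tfrac{15}4 .
\]
Consumer 3 is the first foreigner in markets 1 and 2. Suppose that \eqref{eq:zone} holds and $5/4<p_6\le4/3$. Abroad, consumer 4 ranks the markets $1,6,\alpha$ first, in this order, and consumer 5 ranks $2,6$ first.

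Consumer 3 pays $\varphi(p_l)<2$ for the remainder of shop $l$ and spends the rest of her purse in shop $h$. Whichever of consumers 4 and 5 has cost $1$ in shop $h$ spends her purse there too. Foreign spending in shop $h$ is thus $3-\varphi(p_l)$, and $(p_1,p_2)$ is revised by $G_h$, as in section \ref{app:any}. The other of the two consumers finds shop $l$ empty and goes to shop 6.

\textbf{Case $h=2$.} The remainder of shop 6 costs consumer 4
\[
(p_6+\tfrac52)(1-1/p_6)\le\tfrac{23}{24}<1 .
\]
She buys it and spends the rest in the sink. The price $p_6$ is kept.

\textbf{Case $h=1$.} Consumer 5 spends her purse in shop 6, whose sales are
\[
\frac1{p_6}+\frac1{p_6+15/4}<1 .
\]
The new price satisfies
\[
p'_6-\tfrac54=\frac{3}{4p_6+15}\,(p_6-\tfrac54),
\]
and the factor lies between $1/7$ and $3/20$.

In both cases all incomes are spent and all remaining markets are sold out.

Given $\varepsilon_t\to0$, choose $t_1<t_2<\cdots$ with $\varepsilon_t\le7^{-k}/12$ for all $t\ge t_k$. Put $\omega_t=1$ at the times $t_k$ and $\omega_t=2$ otherwise. Take the initial prices $p_1,p_2$ constructed for $\omega$ in section \ref{app:any}, and let $p_{6,0}=4/3$. Then $p_6^*=5/4$, and for $t_k<t\le t_{k+1}$ we have $p_{6,t}-5/4\ge7^{-k}/12\ge\varepsilon_t$. \qed

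\subsection{Proof of Proposition \ref{prop:counter}}

We construct an economy that counts in binary, and a market whose demand falls a little at each count. Put $\eta=2^{-k-1}$. Take a shop $0$ with initial price $2$ and a sink of size $k$. For each $l=1,\ldots,k$ add two shops $(l,0),(l,1)$ and the following four buyers.
\begin{center}
\begin{tabular}{|c|c|l|}\hline
Buyer&Purse&Specified transportation costs\\\hline
$A_l$&$1$&$1$ in $(l,0)$ and in $(l,1)$\\
$B_{l,0}$&$3/2-2^{l-1}\eta$&$1$ in $(l,0)$; $2$ in $(l',0),(l',1)$ for all $l'>l$; $9$ in $\alpha$\\
$B_{l,1}$&$3/2$&$1$ in $(l,1)$; $9$ in $\alpha$\\
$C_l$&$2^{l-1}\eta$&$1$ in $(l,0)$; $4$ in shop $0$\\\hline
\end{tabular}
\end{center}
In shop $(l,c)$ the first foreigner is $A_l$ and the second is $B_{l,c}$. There are $6k+4$ regions, and shop $0$ has $\pi_0=1$ and $\bar\rho_0=20$.

Define $P$ by $\varphi(P)=3/2+1/(2k)$, so that $2<P\le1+\sqrt2$. Let
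\[
g(y)=1+\frac{3y}{2(y+1)}.
\]
This function is increasing, and $2<g(y)<y$ for $y>2$. Give shop $(l,1)$ the initial price $P$, and shop $(l,0)$ an initial price in $(g(P),P)$. We shall see that the lower and higher prices $y_-,y_+$ in each pair continue to satisfy
\begin{equation}\label{eq:inv}
2<g(y_+)<y_-<y_+\le P .
\end{equation}
Let $b_l\in\{0,1\}$ be the label of the cheaper shop in pair $l$. Initially all $b_l=0$.

\textbf{1)} \emph{Orders in the pairs.} Consumer $A_l$ spends her purse in the cheaper shop. Consumer $B_{l,b_l}$ buys all that is left there, paying $\varphi(y_-)-1\le1/2+1/(2k)$.

In the dearer shop, the other foreigners with cost $1$ spend their whole purses, which total $3/2<\varphi(y_+)$. A positive surplus remains. To a customer with transportation cost $2$ it costs
\[
\frac{y_++2}{y_++1}\Big(\varphi(y_+)-\frac32\Big)\le\frac2{3k}.
\]
If $b_l=0$, consumer $B_{l,0}$ goes on to the pairs $l'>l$. She can afford all their surpluses, since her purse is at least $5/4$ and
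\[
\frac12+\frac1{2k}+\frac{2(k-1)}{3k}\le\frac76<\frac54 .
\]
She therefore buys every such surplus that is still available to her. Each consumer $B_{l,b_l}$ spends what she has left in the sink. These orders total at most $3k/20$, which is within its size.

\textbf{2)} \emph{The count.} It follows that the surplus in pair $l$ stays unsold exactly when $b_1=\cdots=b_{l-1}=1$. In that case $y_+$ is cut to $g(y_+)$. By \eqref{eq:inv} this reverses $b_l$, and \eqref{eq:inv} is preserved because $2<g(y_-)<g(y_+)<y_-$. In the other pairs both prices are kept. This is the rule for adding one to a binary number. Hence $\sum_l2^{l-1}b_l=t$ in each period $t<2^k$, provided that the consumers $C_l$ also spend their purses as described next.

\textbf{3)} \emph{Shop $0$.} Consumer $C_l$ finds shop $(l,0)$ empty exactly when $b_l=0$, and then brings her purse to shop $0$. In period $t<2^k$ the total brought there is
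\[
M_t=\eta\,(2^k-1-t)<\tfrac12 .
\]
Define $y_0=2$ and $y_{t+1}=1+M_ty_t/(y_t+4)$ for $t<2^k$. Then $y_t\ge1$ and $y_1<7/6$. If $1\le t<2^k$ and $y_t<y_{t-1}$, then
\[
y_{t+1}\le1+M_t\frac{y_{t-1}}{y_{t-1}+4}
=y_t-\eta\,\frac{y_{t-1}}{y_{t-1}+4}\le y_t-\frac\eta5 .
\]
So the sequence decreases strictly. At the price $y_t$, the orders in shop $0$ total
\[
\frac1{y_t}+\frac{M_t}{y_t+4}=\frac{y_{t+1}}{y_t}<1,
\]
and all of them are filled.

By induction on $t$, the orders in steps 1) and 3) form an equilibrium in every period $t<2^k$, and the price in shop $0$ is $y_t$. In each of these $2^k$ periods its unsold share is $(y_t-y_{t+1})/y_t>\eta/10=2^{-k}/20$. \qed

\end{document}
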